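\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Near-optimal Switch Planning for Post-disaster Repair of Electricity Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a hurricane or an ice storm, the switches of a distribution network decide which customers can be reconnected while repairs are still under way. These switches must be bought, on a limited budget, before the damage is known. We study how to place them in a radial network so as to minimize the expected harm, that is, the total weighted energization time when $m$ crews are scheduled optimally in each damage scenario. The scenarios, the switch costs and $m$ are arbitrary. We show that either the harm or the expenditure can be brought within a factor $1+\epsilon$ of its target at the price of a constant factor in the other. Our main algorithm attains $1+\epsilon$ times the optimal harm with $\mathrm{poly}(1/\epsilon)$ times the budget. It runs in time polynomial in the input and in $1/\epsilon$, although evaluating even one placement is strongly $\mathcal{NP}$-hard. Another algorithm spends $1+\epsilon$ times the budget and attains $O(1/\epsilon)$ times the optimal harm. Under the Small Set Expansion Hypothesis, a factor $\Omega(1/\epsilon)$ is necessary in both cases.
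\end{abstract}

\begin{keyword}
Power system resilience, Switch placement, Two-stage stochastic scheduling, Group soft precedence constraint
\end{keyword}

\maketitle

\section{Introduction}

A severe storm can break a distribution feeder in hundreds of places, and crews may need weeks to repair them all. A customer can be served again once the path to the substation is intact and every remaining fault has been isolated from that path. Isolation requires switches. Where there are none, customers wait for the repair of lines that do not even supply them.

Tan, Das, Arabshahi and Kirschen~\cite{TDAK} modeled this effect. The switches divide the feeder into islands, and an island is energized when it and all islands upstream have been repaired. For given switches and given damage, they found a $(2-\frac1m)$-approximate schedule for $m$ crews. They closed by pointing to the decision that comes first: where to install switches under a budget.

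That decision is harder than the scheduling problem in three ways. One placement has to serve many storms. Its value in each storm is the optimum of a strongly $\mathcal{NP}$-hard problem. And switches are sometimes complements, when several faults must all be isolated, and sometimes substitutes, when isolating any one fault frees a crew. The benefit of a set of switches is therefore neither submodular nor supermodular. In this work we determine which constant-factor guarantees are nevertheless possible, up to the dependence on $\epsilon$ in one regime.

\subsection{Related Work}

Switch placement is a classical topic in distribution reliability, where it has been treated by simulated annealing~\cite{BJ} and dynamic programming~\cite{CP}. Those models consider one fault at a time, so repairs do not compete for crews. Planning against disasters has been approached through stochastic integer programming and heuristics, for network design~\cite{YBB}, hardening~\cite{Hard} and the allocation of generators~\cite{CSA}. Worst-case guarantees are known for operational decisions, such as the order of repairs~\cite{Tan,TDAK}, the order in which existing switches close~\cite{HGM}, and the scheduling of groups of jobs~\cite{CSV}. We know of no earlier approximation guarantee for placing switches when the repairs are subsequently scheduled.

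Several of our tools are standard. We use threshold rounding of time-indexed relaxations~\cite{HSSW}, the integrality of covering vertical paths in a tree (see~\cite{GNS}), geometric rounding of job sizes in the spirit of~\cite{HS}, and online gradient steps~\cite{Z}. A trade-off between budget and objective of the kind in Section~\ref{sec:hard} appears for unbalanced cuts in~\cite{HKPS}. The use of a no-regret method to find a random set that no affordable set often beats is related to the stable lotteries of~\cite{CJMW}.

\subsection{Our Results}

Section~\ref{sec:def} defines the planning problem. We call an algorithm a $(\beta,\alpha)$-approximation if it spends at most $\beta$ times the budget and its harm is at most $\alpha$ times the least harm possible within the budget. Section~\ref{sec:lp} gives a $(1+\epsilon,O(1/\epsilon))$-approximation. Section~\ref{sec:conv} gives a $\bigl(\beta,(2-\frac1m)\frac{\beta}{\beta-2}\bigr)$-approximation for every $\beta>2$.

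Our main result, in Section~\ref{sec:main}, removes the factor $2-\frac1m$. It is a randomized $(\mathrm{poly}(1/\epsilon),1+\epsilon)$-approximation for any number of crews. The algorithm never computes a near-optimal schedule. It finds switches that can imitate, on average over the scenarios, any schedules available to any affordable placement.

Section~\ref{sec:hard} shows that the two factors cannot both tend to $1$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Assuming also the Small Set Expansion Hypothesis, if either factor is $1+\epsilon$ then the other exceeds $1/(2\epsilon)$. Thus the bound of Section~\ref{sec:lp} is optimal up to a constant, and that of Section~\ref{sec:main} up to the degree of the polynomial.

\section{Problem Definition}
\label{sec:def}

The network is a tree with a set $N$ of $n$ nodes, rooted at the source $r$. We identify each line with its downstream node, so the set of lines is $L=N\setminus\{r\}$. Let $T_v$ consist of $v$ and its descendants. A \emph{vertical path} is a set of consecutive lines on a path from $r$. For a vector $x$ and a set $X$ we write $x(X)=\sum_{v\in X}x_v$.

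Node $u$ has weight $w_u>0$. A switch at the upstream end of line $v$ costs $c_v\ge0$, and the budget is $B>0$. We are given a list of scenarios $\omega$ with probabilities $\pi_\omega$. Each scenario specifies integer repair times $p_v\ge0$, with $p_r=0$. We omit the index $\omega$ when the scenario is fixed. The repairs are performed without preemption by $m$ identical crews, one crew per line. Let $C_v$ be the completion time of $v$, where $C_v=0$ if $p_v=0$.

Let $P(u,v)$ be the set of lines that lie on the path from $r$ to $v$ but not on the path from $r$ to $u$. It is empty or a vertical path ending at $v$. Given switches $S\subseteq L$, we say that $u$ \emph{waits for} $v$ if $S\cap P(u,v)=\emptyset$. This holds exactly when $v$ is in the island of $u$ or in an island upstream of it. As in~\cite{TDAK}, the energization time of $u$ is
\[
E_u=\max\{C_v:\ u\text{ waits for }v\}.
\]
Let $H_\omega(S)$ be the minimum of $\sum_uw_uE_u$ over all schedules in scenario $\omega$, and let
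\[
H(S)=\sum_\omega\pi_\omega H_\omega(S),\qquad \OPT=\min\{H(S):c(S)\le B\}.
\]
We denote an optimal placement by $S^*$. Adding switches never increases $H$. A $(\beta,\alpha)$-approximation is a polynomial-time algorithm that always returns a set $R$ with $c(R)\le\beta B$, and for which $H(R)\le\alpha\,\OPT$. For a randomized algorithm the second bound is required in expectation.

A set $A\subseteq N$ is \emph{$S$-admissible} if $N\setminus A$ is a union of subtrees $T_y$ with $y\in S\cup\{r\}$. Intersections of admissible sets are admissible.

\begin{proposition}
\label{prop:adm}
In any schedule, the set $\{u:E_u\le t\}$ is $S$-admissible and is repaired by time $t$. Conversely, an $S$-admissible set that is repaired by time $t$ is energized by time $t$.
\end{proposition}
\begin{proof}
The energization time is constant on each island, does not decrease downstream, and satisfies $E_u\ge C_u$. This gives the first statement. For the second, let $A$ be admissible, $u\in A$ and $v\notin A$. Some $y\in S$ has $v\in T_y$ and $u\notin T_y$. Then $y\in P(u,v)$, so $u$ does not wait for $v$.
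\end{proof}

All three algorithms round a fractional placement $x\in[0,1]^L$ in the same way. Let $d_v$ be the sum of $x$ along the path from $r$ to $v$. Given a spacing $\theta>0$, choose $\xi$ uniformly in $[0,\theta)$ and let
\[
R_\xi=\{v\in L:\ (d_v-x_v,\,d_v]\text{ contains a point of }\xi+\theta\mathbb Z\}.
\]

\begin{proposition}
\label{prop:marks}
The set $R_\xi$ misses a vertical path $P$ with probability $\max\{0,1-x(P)/\theta\}$, and never misses it if $x(P)\ge\theta$. Moreover $\Ex\,c(R_\xi)\le c\cdot x/\theta$. The distribution of $R_\xi$ has $O(n)$ values and can be listed in polynomial time.
\end{proposition}
\begin{proof}
The intervals of the lines of $P$ form one half-open interval of length $x(P)$. This proves the first statement, and the second is the case of single lines. The set $R_\xi$ changes only when $\xi$ passes one of the values $d_v\bmod\theta$.
\end{proof}

\section{LP-based placement algorithm}
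\label{sec:lp}

In this section we stay close to the budget. Let $t_0=0$ and $t_k=2^{k-1}$ for $1\le k\le K$, where $t_K$ is at least the total repair time of every scenario. In the following relaxation $x$ is common to all scenarios, each scenario has its own $y$ and $z$, and all variables lie in $[0,1]$.
\begin{subequations}
\label{lp:time}
\begin{align}
\text{minimize}\quad&\sum_\omega\pi_\omega\sum_uw_u\sum_{k\ge1}t_k(z_{uk}-z_{u,k-1})\\
\text{subject to}\quad&c\cdot x\le B,\\
&z_{u0}\le\dots\le z_{uK}=1,\quad\forall u,\\
&y_{vk}+x(P(u,v))\ge z_{uk},\quad\forall u,v,k,\label{lp:wait}\\
&\textstyle\sum_vp_vy_{vk}\le mt_k,\ \text{ and }y_{vk}=0\text{ if }p_v>t_k,\quad\forall k.\label{lp:load}
\end{align}
\end{subequations}
Here $z_{uk}$ indicates that $u$ is energized by $t_k$, and $y_{vk}$ that $v$ is repaired by $t_k$. Constraint~\eqref{lp:wait} says that every line is either repaired or isolated from the energized nodes. Optimal schedules can be taken without idle time, so their energization times are integers not exceeding $t_K$. Hence the LP value is at most $2\,\OPT$.

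Fix an optimal solution and $\theta\in(0,1)$. In each scenario let $\tau_u$ be the first $t_k$ with $z_{uk}\ge\theta$. The innermost sum of the objective is at least $(1-\theta)\tau_u$. For a placement $R$, let $J_R(t)$ be the set of lines waited for by some $u$ with $\tau_u\le t$. Define
\[
f_v(R)=\sum_\omega\pi_\omega\sum_{u:\,v\in J_R(\tau_u)}\frac{w_up_v}{m},
\]
except that $f_v(R)=\infty$ if $v\in J_R(t_k)$ and $p_v>t_k$ for some scenario and some $k$. Put
\[
\Phi(R)=\sum_\omega\pi_\omega\sum_uw_u\tau_u+\sum_{v\in L}f_v(R).
\]

\begin{lemma}
\label{lem:phi}
Every $R$ satisfies $H(R)\le\Phi(R)$. With spacing $\theta$,
\[
\Ex\,\Phi(R_\xi)\le\frac{2(1+1/\theta)}{1-\theta}\,\OPT .
\]
\end{lemma}
\begin{proof}
Suppose $\Phi(R)$ is finite. List the lines by the first $k$ for which they belong to $J_R(t_k)$, and give the next line to any crew that becomes free. A line of $J_R(t_k)$ starts by $p(J_R(t_k))/m$ and takes at most $t_k$. So $E_u\le\tau_u+p(J_R(\tau_u))/m$, which gives the first claim.

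For fixed $v$ the paths $P(u,v)$ are nested. Thus $v\in J_R(t_k)$ exactly when $R$ misses the shortest of them with $\tau_u\le t_k$. By~\eqref{lp:wait} that path has $x$-length at least $\theta-y_{vk}$. So $R_\xi$ misses it with probability at most $y_{vk}/\theta$, and never if $y_{vk}=0$. By~\eqref{lp:load}, $\Phi(R_\xi)$ is finite and $\Ex\,p(J_{R_\xi}(t_k))\le mt_k/\theta$. Hence $\Ex\,\Phi(R_\xi)\le(1+1/\theta)\sum_\omega\pi_\omega\sum_uw_u\tau_u$, and the second claim follows.
\end{proof}

The cost of $R_\xi$ is controlled only on average. To control it always, we splice two outcomes together. The following observation makes this possible. Since every nonempty $P(u,v)$ ends at $v$,
\begin{equation}
\label{eq:nearest}
\begin{gathered}
f_v(R)\le f_v(R')\ \text{ whenever $R$ contains the lowest switch}\\
\text{of $R'$ at or above $v$, or there is no such switch.}
\end{gathered}
\end{equation}

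\begin{algorithm}
\caption{Placement with a small budget overrun}
\label{alg:lp}
\begin{algorithmic}
\STATE \textit{Let $\delta=\epsilon/13$ and call a line expensive if $c_v>\delta^2B$. For every affordable set of expensive lines, make these lines free, deduct their cost from the budget, and fix $x_v=0$ on the other expensive lines. Solve~\eqref{lp:time}, list the sets $R_\xi$ for $\theta=1/(1+\delta)$, and splice two of them as described below. Return the result with the smallest $\Phi$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lp}
For every fixed $\epsilon\in(0,1]$, Algorithm~\ref{alg:lp} is a deterministic $(1+\epsilon,O(1/\epsilon))$-approximation.
\end{theorem}
\begin{proof}
There are $n^{O(1/\delta^2)}$ guesses. Fix one, let $B'$ be the remaining budget, and use the modified costs. Every line of every $R_\xi$ costs at most $\delta^2B$, and $\Ex\,c(R_\xi)\le(1+\delta)B'$.

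Condition on $c(R_\xi)\le4B$, an event of probability at least $\frac12$. This does not raise the mean cost and at most doubles the mean of $\Phi$. Among mixtures of the remaining sets with mean cost at most $(1+\delta)B'$, one that minimizes the mean of $\Phi$ uses at most two sets, $R^1$ and $R^2$.

Next partition $L$ into groups, counting only the costs of lines in $R^1\cup R^2$. Take a lowest node below which the remaining lines cost at least $\delta B$. Each branch at this node costs less than $2\delta B$. Remove, as one group, some of its branches with total cost between $\delta B$ and $3\delta B$. Repeat while possible, and let the remaining lines be the last group. There are at most $1+8/\delta$ groups.

Each group $\Gamma$ now chooses $i\in\{1,2\}$, at cost $c(R^i\cap\Gamma)$ and penalty $\sum_{v\in\Gamma}f_v(R^i)$. Minimize the total penalty over fractional choices of total cost at most $(1+\delta)B'$. The mixture above is feasible. An optimal vertex has at most one fractional group, which we round towards the smaller penalty. This costs at most $3\delta B$ more.

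For each group install $R^i\cap\Gamma$, together with the lowest switch of $R^i$ at or above the node from which the group hangs. Call the result $R$. By~\eqref{eq:nearest}, $\Phi(R)\le2\,\Ex\,\Phi(R_\xi)$. Also
\[
c(R)\le(1+\delta)B'+3\delta B+(1+8/\delta)\delta^2B\le B'+13\delta B ,
\]
so the true cost is at most $(1+\epsilon)B$. When the guess is the set of expensive lines of $S^*$, the LP value is still at most $2\,\OPT$. Lemma~\ref{lem:phi} then gives $H(R)\le\Phi(R)=O(1/\delta)\,\OPT$.
\end{proof}

\section{A Conversion-based Algorithm}
\label{sec:conv}

With a larger budget we can approach the ratio that is known for fixed switches. Let $H^1(S)$ and $H^\infty(S)$ be the expected harm with one crew and with unlimited crews. We use two earlier results.

\begin{theorem}[{\cite[Lemma 1, Propositions 2 and 3, Theorem 3]{TDAK}}]
\label{thm:tdak}
For fixed $S$, the single crew problem is equivalent to $1\mid outtree\mid\sum w_jC_j$ with the islands as jobs. Converting its optimal sequences gives, in polynomial time, $m$-crew schedules of expected harm at most
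\[
\Psi(S):=\tfrac1mH^1(S)+\bigl(1-\tfrac1m\bigr)H^\infty(S)\le\bigl(2-\tfrac1m\bigr)H(S).
\]
\end{theorem}

\begin{theorem}[\cite{CS,AM}]
\label{thm:cs}
Let $\preceq$ be a two-dimensional order, such as an outtree, and write $i\parallel j$ for incomparable jobs. The optimum of $1\mid prec\mid\sum w_jC_j$ is the minimum of
\[
\sum_{i\preceq j}p_iw_j+\sum_{i\parallel j}p_iw_j\lambda_{ij}
\]
over all real $\lambda\ge0$, indexed by ordered incomparable pairs, such that $\lambda_{ij}+\lambda_{i'j'}\ge1$ whenever $i\preceq j'$ and $i'\preceq j$.
\end{theorem}

We relax $\Psi$ as follows, with $x\in[0,1]^L$ and with variables $y,e\ge0$ for each scenario.
\begin{subequations}
\label{lp:order}
\begin{align}
\text{minimize}\quad&\sum_\omega\pi_\omega\sum_uw_u\Bigl(\tfrac1m\sum_vp_vy_{vu}+\bigl(1-\tfrac1m\bigr)e_u\Bigr)\\
\text{subject to}\quad&c\cdot x\le B,\\
&y_{vu}\ge1-x(P(u,v)),\quad e_u\ge p_v\bigl(1-x(P(u,v))\bigr),\label{lp:one}\\
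&y_{vu}+y_{v'u'}\ge1-x(P(u',v))-x(P(u,v')).\label{lp:two}
\end{align}
\end{subequations}
The constraints are imposed for all $u,v,u',v'\in N$.

\begin{algorithm}
\caption{Placement for use with the conversion algorithm}
\label{alg:conv}
\begin{algorithmic}
\STATE \textit{Solve~\eqref{lp:order} and return the cheapest set $R_\xi$ for the spacing $1/\beta$. Schedule each scenario by the conversion algorithm of Theorem~\ref{thm:tdak}.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:conv}
For $\beta>2$, Algorithm~\ref{alg:conv} spends at most $\beta B$, and its schedules have expected harm at most $(2-\frac1m)\frac{\beta}{\beta-2}\,\OPT$.
\end{theorem}
\begin{proof}
Let $x$ be the indicator of $S^*$. Let $e_u$ be the energization time with unlimited crews, and let $y_{vu}$ indicate that $C_v\le E_u$ in an optimal single crew schedule. If $u'$ waits for $v$ and $u$ waits for $v'$, then $y_{vu}=1$ when $E_u\ge E_{u'}$, and $y_{v'u'}=1$ otherwise. So this solution is feasible, and the LP value is at most $\Psi(S^*)$.

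Now take the optimal LP solution and the returned set $R$, and put $\kappa=\beta/(\beta-2)$. By Proposition~\ref{prop:marks}, $c(R)\le\beta B$, and $x(P(u,v))<1/\beta$ whenever $u$ waits for $v$ under $R$. For such pairs~\eqref{lp:one} gives $\kappa y_{vu}\ge1$ and $\kappa e_u\ge p_v$. Thus $\kappa e_u$ bounds the energization time of $u$ with unlimited crews.

For islands $I,J$ of $R$ let $\lambda_{IJ}=\kappa\min\{y_{vu}:v\in I,\,u\in J\}$. By~\eqref{lp:two} these numbers are feasible in Theorem~\ref{thm:cs}. So $\kappa\sum_{u,v}w_up_vy_{vu}$ bounds the single crew harm. Hence $\Psi(R)\le\kappa\Psi(S^*)$, and Theorem~\ref{thm:tdak} completes the proof.
\end{proof}

\section{An Imitation Algorithm}
\label{sec:main}

The relaxations above see only the total work and the longest repair, which is not enough for a ratio near $1$. Suppose an island contains $m+1$ repairs of equal length. A switch that isolates just one of them halves the outage, although it removes a tiny share of the work. Long repairs must therefore be counted exactly. We first show how to match one such count at one deadline, and then combine all counts and deadlines.

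\subsection{The case of one deadline}

Fix $\delta\le\frac1{10}$ and $x\in[0,1]^L$, and put $\eta=\delta^{12}$. We use two sets of switches:
\begin{itemize}
\item $R_0$ is the cheapest set $R_\xi$ for the spacing $\eta$. Every vertical path that avoids $R_0$ has $x$-length less than $\eta$.
\item $R_1$ contains each line $v$ independently with probability $\min\{1,x_v/\delta^8\}$.
\end{itemize}

A \emph{layer} is the difference $F$ of two subsets of $N$ that are closed under taking ancestors. It is a forest, and we write $F_v=F\cap T_v$ for $v\in F$. A set $A\subseteq F$ is \emph{$S$-admissible in $F$} if $F\setminus A$ is a union of sets $F_y$, where each $y$ belongs to $S\cap F$ or is a root of $F$.

\begin{lemma}
\label{lem:imitate}
Let $F$ be a nonempty layer with loads $a_v\ge0$. From $x$, $F$ and $a$ one can compute in polynomial time a vector $g\in[0,1]^L$ with $g\cdot x\le2\delta$ and the following property. For every $S\subseteq L$ and every $A$ that is $S$-admissible in $F$, there is a set $A'$, depending on $R_1$ and $(R_0\cup R_1)$-admissible in $F$, such that
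\[
a(A')\le a(A)\quad\text{always},\qquad \Ex\,w(A\setminus A')\le\bigl(13\delta+g(S)\bigr)\,w(F).
\]
\end{lemma}

The vector $g$ depends on neither $S$ nor $A$. It charges each possible switch for the difficulty of imitating it.

\begin{proof}
Scale the weights so that $w(F)=1$. Call $v\in F$ \emph{heavy} if $w(F_v)>\delta$, and \emph{light} otherwise.

A \emph{segment} is a maximal connected set of heavy nodes with a common value of $\lfloor w(F_v)/\delta^2\rfloor$. A segment is a downward path, because a node with two heavy children has a larger value than either child. Segments with the same value have disjoint subtrees, so there are at most $\delta^{-3}$ segments.

Let $R'$ consist of the roots of $F$, the light nodes of $R_0\cap F$, and the topmost node of $R_0$, if any, on each segment that contains no root. The islands into which $R'$ divides $F$ are called \emph{cells}. A cell is heavy or light according to its top node. There are at most $\delta^{-3}$ heavy cells. For a cell $I$, let $F_I$ be the subtree of its top node and $W_I=w(F_I)$.

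Call a node \emph{inner} if it is light and not in $R'$. The \emph{shadow} of an inner node $y$ in cell $I$ is $F_y\cap I$, and $b_y$ denotes the load of this shadow. The inner nodes whose shadows contain a given node form a vertical path that avoids $R_0$. Hence
\begin{equation}
\label{eq:shadow}
\sum_{y\in I\text{ inner}}x_yb_y\le\eta\,a(I).
\end{equation}

We define $g$ on three disjoint kinds of nodes, and let it vanish elsewhere.
\begin{itemize}
\item A heavy node $y$ is \emph{exposed} if its segment has no node of $R'$ at or above $y$. Put $g_y=1$. The exposed nodes of one segment form a vertical path that avoids $R_0$. So these nodes contribute at most $\eta\delta^{-3}$ to $g\cdot x$.

\item For the inner nodes $y$ of a heavy cell $I$, put $g_y=\min\{1,b_y/\tau_I\}$. Here $\tau_I\ge0$ is the least number for which $\sum x_yg_y\le\delta^4$ over these nodes. For $\tau_I=0$ we read $g_y$ as the indicator of $b_y>0$. By continuity, the sum equals $\delta^4$ if $\tau_I>0$. All heavy cells together contribute at most $\delta$.

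\item For a node $u$ in a light cell, let $\rho(u)=\sum a(I)/W_I$, summed over the light cells $I$ with $u\in F_I$. For an inner node $y$ of a light cell $I$, put
\[
g_y=\min\Bigl\{1,\ \frac{2b_y}{\delta^2W_I}\sum_{u\in F_I:\,\rho(u)>0}\frac{w_u}{\rho(u)}\Bigr\}.
\]
By~\eqref{eq:shadow} and an exchange of sums, these nodes contribute at most $2\eta\delta^{-2}$.
\end{itemize}
Thus $g\cdot x\le\delta^9+\delta+2\delta^{10}\le2\delta$.

Now fix $S$ and $A$. If $g(S)\ge1$, take $A'=\emptyset$. Otherwise $g_y<1$ for all $y\in S$, and we construct $A'$ in four steps.

\emph{Step 1: move the heavy switches up.} Write $F\setminus A$ as a disjoint union of maximal subtrees $F_y$. Each such $y$ is a root or lies in $S$, so none is exposed. Replace each heavy $y$ by the node of $R'$ on its segment. There are at most $1/\delta$ such nodes, and each replacement adds less than $\delta^2$ to the weight of the subtree. We obtain $A_1\subseteq A$ with $w(A\setminus A_1)\le\delta$. Its complement is a union of subtrees $F_y$, where each $y$ is in $R'$ or is an inner node of $S$.

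\emph{Step 2: fill the cells.} Let $A_2\supseteq A_1$ be the union of the cells whose top node is in $A_1$. It is $R'$-admissible in $F$. Let $D$ be the union of the shadows of the inner nodes of $S$. A node of $A_2\setminus A_1$ is cut off from $A_1$ strictly below the top of its cell, and therefore lies in $D$. Consequently
\begin{equation}
\label{eq:target}
a(A_2\setminus D)\le a(A_1)\le a(A).
\end{equation}
It remains to remove subtrees from $A_2$ until its load is at most $a(A_2\setminus D)$. We treat heavy and light cells separately.

\emph{Step 3: heavy cells.} In a heavy cell $I$, the inequality $g(S)<1$ implies that the inner nodes of $S$ satisfy $\sum b_y\le\tau_I$. Hence $a(I\cap D)\le\tau_I$.

Remove $F_y$ for every inner node $y\in R_1$ of a heavy cell. For any node, the inner nodes at or above it that lie in heavy cells form a vertical path avoiding $R_0$. So the expected weight removed is at most $\eta\delta^{-8}=\delta^4$.

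We claim that the removed part of $I$ has load at least $\tau_I$, except with probability $8\delta^4$. Assume $\tau_I>0$, and let $Z$ be the sum of $g_y$ over the inner nodes $y\in R_1\cap I$. Each inner node has $x_y<\eta$, so it is sampled with probability exactly $x_y\delta^{-8}$. Thus $Z$ has mean $\mu=\delta^{-4}$ and variance at most $\mu$, and Chebyshev's inequality gives $\Pr[Z<\mu/2]\le4\delta^4$.

Let $Z'$ be the part of $Z$ due to nodes that have a sampled inner node of $I$ strictly above them. By independence $\Ex Z'\le\mu\delta^4$, so $\Pr[Z'>\mu/4]\le4\delta^4$. Outside these two events, $Z-Z'\ge1$. The nodes counted in $Z-Z'$ have disjoint shadows and satisfy $b_y\ge\tau_Ig_y$. This proves the claim.

If the removal falls short in any heavy cell, take $A'=\emptyset$. This happens with probability at most $8\delta$. Otherwise each heavy cell $I\subseteq A_2$ retains load at most $a(I)-\tau_I\le a(I\setminus D)$.

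\emph{Step 4: light cells.} Let $\Lambda$ be the sum of $a(I\setminus D)$ over the light cells $I\subseteq A_2$. Split $\rho=\rho_1+\rho_2$, where $\rho_1$ uses $a(I\cap D)$ in place of $a(I)$ and $\rho_2$ uses $a(I\setminus D)$. Call $u$ \emph{bad} if $\rho_1(u)>\delta^2\rho_2(u)$. A bad node has $\rho_1(u)/\rho(u)>\delta^2/2$. So the bad nodes have total weight at most
\[
\frac2{\delta^2}\sum_{u:\,\rho(u)>0}w_u\frac{\rho_1(u)}{\rho(u)}\le g(S).
\]

Let $U$ be the set of nodes of $A_2$ that lie in light cells and are not bad. Remove $F_I$ for every light cell with $w(U\cap F_I)<\delta W_I$. The maximal removed subtrees are disjoint, so $A_2$ loses weight at most $\delta+g(S)$. The light cells that survive this removal satisfy
\begin{align*}
\sum_{I\text{ surviving}}a(I\cap D)
&\le\frac1\delta\sum_{I\text{ light}}a(I\cap D)\frac{w(U\cap F_I)}{W_I}
=\frac1\delta\sum_{u\in U}w_u\rho_1(u)\\
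&\le\delta\sum_{u\in U}w_u\rho_2(u)
=\delta\sum_{I\text{ light}}a(I\setminus D)\frac{w(U\cap F_I)}{W_I}\le\delta\Lambda .
\end{align*}
The last inequality holds because $U\cap F_I\neq\emptyset$ implies $I\subseteq A_2$. The surviving light cells therefore carry load at most $(1+\delta)\Lambda$.

Finally, consider the maximal subtrees $F_I$ with $I$ light. Each weighs at most $\delta$, and together they weigh at most $1$. Remove them in decreasing order of surviving load divided by $W_I$, until their weights $W_I$ add up to at least $\delta$ or none is left. This removes weight at most $2\delta$ and at least a fraction $\delta$ of the surviving load. The load left in light cells is at most $(1-\delta)(1+\delta)\Lambda\le\Lambda$.

Let $A'$ be $A_2$ without the subtrees removed in Steps 3 and 4. It is $(R_0\cup R_1)$-admissible in $F$, and $a(A')\le a(A_2\setminus D)\le a(A)$ by~\eqref{eq:target}. The expected weight of $A\setminus A'$ is at most
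\[
\delta+\delta^4+8\delta+\bigl(\delta+g(S)\bigr)+2\delta\le13\delta+g(S).\qedhere
\]
\end{proof}

\subsection{From counts to schedules}

Fix $\gamma>0$ and deadlines $t_0<\dots<t_K$. A line is \emph{short at level $k$} if $p_v\le\gamma t_k$. Let $\sigma_k(A)$ be the total repair time of the lines of $A$ that are short at level $k$.

\begin{lemma}
\label{lem:sched}
Let $A_0\subseteq\dots\subseteq A_K$, and suppose some schedule repairs each $A_k$ by $t_k$. Let $X_0\subseteq\dots\subseteq X_K=N$ satisfy, for every $k$:
\begin{enumerate}
\item[(a)] for each $s>\gamma t_k$, the set $X_k$ has no more lines of repair time $s$ than $A_k$;
\item[(b)] $\sigma_k(X_k)\le\sigma_k(A_k)+\gamma mt_k$.
\end{enumerate}
Then some schedule repairs each $X_k$ by $(1+2\gamma)t_k$.
\end{lemma}
\begin{proof}
The \emph{rank} of $v$ is the least $k$ with $v\in X_k$. Call $v$ \emph{long} if it is not short at the level of its rank. Take the long lines by increasing rank, and give each one of rank $k$ a distinct partner in $A_k$ with the same repair time. This is possible by (a). Assign each long line to the crew of its partner.

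Let $q_i(k)$ be the total repair time of the lines of $A_k$ that crew $i$ repairs in the given schedule and that are not partners. It does not decrease with $k$. The long lines of rank at most $k$ assigned to crew $i$ take time at most $t_k-q_i(k)$.

A partner that is short at level $k$ is the partner of a long line of rank less than $k$, and that line is counted in $\sigma_k(X_k)$. The lines of $X_k$ that are not long are also counted there. Subtracting the long lines from (b), we find that the other lines of $X_k$ take total time at most $\sum_i(q_i(k)+\gamma t_k)$.

Assign these other lines by increasing rank. A line of rank $k$ goes to a crew $i$ whose load from such lines is so far at most $q_i(k)+\gamma t_k$. One exists by averaging. Since this bound increases with $k$, the load of crew $i$ from such lines of rank at most $k$ never exceeds $q_i(k)+2\gamma t_k$. If each crew works in order of rank, it finishes the lines of rank at most $k$ by $(1+2\gamma)t_k$.
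\end{proof}

\subsection{An imitation algorithm and its performance bound}

Let $\gamma=1/\lceil300/\epsilon\rceil$ and $\delta=\gamma^5$. Run Algorithm~\ref{alg:conv} with $\beta=4$. It gives a placement $Q$ with $c(Q)\le4B$ and schedules of expected harm at most $4\,\OPT$. Let $\bar E_u$ be twice the energization time of $u$ in these schedules. Then $\bar E_u$ is $0$ or at least $1$, and
\[
\bar H:=\sum_\omega\pi_\omega\sum_uw_u\bar E_u\le8\,\OPT .
\]
If $\bar H=0$ we return $Q$, so assume $\bar H>0$.

Round every positive repair time up to a power of $1+\gamma$. This does not decrease the harm of any placement, and increases it by a factor of at most $1+\gamma$. From now on $p$ denotes the rounded times, while $H$ and $\OPT$ refer to the original ones. The set $N(t)=\{u:\bar E_u\le t\}$ is $Q$-admissible. Its lines take time at most $t$ each and at most $mt$ in total.

Let $t_k=\gamma(1+\gamma)^k$ for $0\le k\le K$, where $K$ is the first index with $N(\gamma t_K)=N$ in every scenario. For each scenario and each $k$ define the layer
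\[
F^k=N(t_k/\gamma)\setminus N(\gamma t_k).
\]
Its roots lie in $Q\cup\{r\}$. We equip $F^k$ with the following loads, indexed by $i$:
\begin{itemize}
\item the repair time on lines that are short at level $k$, and zero on the others;
\item for each power $s$ of $1+\gamma$ in $(\gamma t_k,t_k/\gamma]$, the indicator of $p_v=s$.
\end{itemize}
There are at most $2+\log_{1+\gamma}\gamma^{-2}\le\gamma^{-2}$ of them. A node $u$ lies in $F^k$ only if $t_k<\bar E_u/\gamma$, and these deadlines sum to at most $2\bar E_u/\gamma^2$. Therefore
\begin{equation}
\label{eq:M}
0<M:=\sum_{\omega,k,i}\pi_\omega t_kw(F^k)\le2\bar H/\gamma^4 .
\end{equation}
Given $x$, let $g^{\omega,k,i}$ be the vector of Lemma~\ref{lem:imitate} for each nonempty layer and each of its loads. Let $\bar g$ be the average
\[
\frac1M\sum_{\omega,k,i}\pi_\omega t_kw(F^k)\,g^{\omega,k,i},
\]
with each coordinate rounded up to a multiple of $\delta/n$. Then $\bar g\in[0,1]^L$ and $\bar g\cdot x\le3\delta$.

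\begin{proposition}
\label{prop:linear}
For every $x\in[0,1]^L$ and every $S\subseteq L$,
\[
\Ex\,H(Q\cup R_0\cup R_1)\le(1+2\gamma)(1+\gamma)\Bigl[(1+\gamma)H(S)+\gamma\bar H+\bigl(13\delta+\bar g(S)\bigr)M\Bigr].
\]
\end{proposition}
\begin{proof}
Fix a scenario and an optimal schedule for $S$ with the rounded times. Let $E_u$ be its energization times and $A_k=\{u:E_u\le t_k\}$. The set $A_k\cap F^k$ is $S$-admissible in $F^k$. Apply Lemma~\ref{lem:imitate} to it with each load $i$, obtaining sets $A'_{k,i}$. For an empty layer take these sets to be empty. Say that $u$ is \emph{lost at $(k,i)$} if $u\in(A_k\cap F^k)\setminus A'_{k,i}$. Define
\[
Y_k=N(\gamma t_k)\cup\bigcap_iA'_{k,i},\qquad X_k=\bigcap_{l\ge k}Y_l .
\]
These sets are $(Q\cup R_0\cup R_1)$-admissible. The $X_k$ are nested, and $X_K=N$.

The lines of $N(\gamma t_k)$ are short at level $k$ and take total time at most $\gamma mt_k$. No line of $F^k$ takes longer than $t_k/\gamma$. So the load inequalities of Lemma~\ref{lem:imitate} give conditions (a) and (b) of Lemma~\ref{lem:sched} for $Y_k$, and hence for $X_k\subseteq Y_k$. By Proposition~\ref{prop:adm}, there is a schedule that energizes every $X_k$ by $(1+2\gamma)t_k$. Let $E'_u$ be its energization times.

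If $\bar E_u=0$, then $u$ waits only for undamaged lines and $E'_u=0$. Otherwise let $l$ be the least index with $u\in X_l$. If $l=0$, then $t_l=\gamma\le\gamma\bar E_u$. If $l=k+1$, then $u\notin Y_k$. In that case $t_k<E_u$, or $t_k<\gamma\bar E_u$, or $u$ is lost at some $(k,i)$. In all cases
\[
E'_u\le(1+2\gamma)(1+\gamma)\Bigl(E_u+\gamma\bar E_u+\sum_{(k,i):\,u\text{ lost}}t_k\Bigr).
\]
The expected weight lost at $(k,i)$ is at most $(13\delta+g^{\omega,k,i}(S))\,w(F^k)$. Multiplying by $\pi_\omega w_u$ and summing gives the result.
\end{proof}

The error in Proposition~\ref{prop:linear} is linear in $S$, and it is small at the point $x$ itself. So either $x$ already yields a good placement, or $\bar g$ points from $x$ towards $S^*$. This suggests gradient steps in the polytope $\mathcal X=\{x\in[0,1]^L:c\cdot x\le B\}$.

\begin{algorithm}
\caption{Placement with near-optimal harm}
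\label{alg:main}
\begin{algorithmic}
\STATE \textit{Compute $Q$ and the layers. Let $h=\delta/n$, $T=n^2/\delta^2$ and $x^1=0$. For $j=1,\dots,T$, compute the vector $\bar g^j$ that belongs to $x^j$, and let $x^{j+1}$ be the Euclidean projection of $x^j+h\bar g^j$ onto $\mathcal X$. Choose $j\le T$ uniformly at random and form $R_0$ and $R_1$ from $x^j$. Return $Q\cup R_0\cup R_1$ if $c(R_1)\le B/\eta$, and $Q$ otherwise.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1]$, Algorithm~\ref{alg:main} runs in time polynomial in the input size and in $1/\epsilon$. It returns a placement $R$ with
\[
c(R)=O(\epsilon^{-60})\,B\qquad\text{and}\qquad\Ex\,H(R)\le(1+\epsilon)\,\OPT .
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:marks}, $c(R_0)\le B/\eta$. So $c(R)\le(4+2\gamma^{-60})B$.

The numbers of layers, loads and iterations are polynomial. Projecting a point onto $\mathcal X$ amounts to subtracting a suitable multiple of $c$ and truncating to $[0,1]$. Since $\bar g^j$ lies on a fixed grid, each iteration adds only polynomially many bits to a common denominator of the iterate. The running time is therefore polynomial.

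Let $s\in\mathcal X$ be the indicator of $S^*$. Projection does not increase the distance to $s$, so
\[
\|x^{j+1}-s\|^2\le\|x^j-s\|^2-2h\,\bar g^j\cdot(s-x^j)+h^2n .
\]
Summing over $j$, and using $\bar g^j\cdot x^j\le3\delta$, gives
\[
\frac1T\sum_{j=1}^T\bar g^j(S^*)\le3\delta+\frac{n}{2hT}+\frac{hn}2=4\delta .
\]
Now average Proposition~\ref{prop:linear} over $j$ with $S=S^*$. By~\eqref{eq:M}, $17\delta M\le34\gamma\bar H$. The average of the bracket is thus at most $(1+\gamma)\OPT+35\gamma\bar H\le(1+281\gamma)\OPT$.

Finally $\Ex\,c(R_1)\le\delta^{-8}B$, so $Q$ alone is returned with probability at most $\delta^4$. Since $H(Q)\le4\,\OPT$ and $\gamma\le\frac1{300}$,
\[
\Ex\,H(R)\le\bigl[(1+2\gamma)(1+\gamma)(1+281\gamma)+4\delta^4\bigr]\OPT\le(1+300\gamma)\,\OPT.\qedhere
\]
\end{proof}

\section{Limits on the Performance Bounds}
\label{sec:hard}

We now show that some trade-off between the two factors cannot be avoided. We rely on two known results. The second assumes the Small Set Expansion Hypothesis (SSEH) of~\cite{RS}.

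\begin{theorem}[\cite{DS}]
\label{thm:ds}
For every $\zeta>0$, it is $\mathcal{NP}$-hard to approximate set cover with $\nu$ elements within a factor $(1-\zeta)\ln\nu$.
\end{theorem}

\begin{theorem}[\cite{Man}]
\label{thm:man}
Assume SSEH and let $\zeta>0$. Given a bipartite graph with $\nu$ vertices on each side, it is $\mathcal{NP}$-hard to distinguish the case that it contains $K_{(1/2-\zeta)\nu,(1/2-\zeta)\nu}$ from the case that it contains no $K_{\zeta\nu,\zeta\nu}$.
\end{theorem}

\begin{theorem}
\label{thm:hard}
Assume $\mathcal{NP}\not\subseteq\mathcal{BPP}$, and suppose there is a $(\beta,\alpha)$-approximation with constants $\alpha,\beta\ge1$. Then:
\begin{enumerate}
\item[(i)] $\alpha\ge1+e^{-\beta}$;
\item[(ii)] under SSEH, if one of $\alpha,\beta$ is at most $1+\epsilon$, where $0<\epsilon\le\frac12$, then the other exceeds $1/(2\epsilon)$.
\end{enumerate}
In particular, under SSEH no constant ratio is possible within the exact budget.
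\end{theorem}
\begin{proof}
Both reductions use a star. Its center is $r$ and has weight $1$. The leaves have an arbitrarily small total weight $\zeta$. The scenarios are equally likely, and each damaged line takes one unit of time.

(i) Take a set cover instance with $m$ sets and $\nu$ elements, and guess its optimum $B$. Create a line of switch cost $1$ for each set, and $m+1$ padding lines of switch cost above $\beta B$. There are $m$ crews and one scenario for each element. It damages the sets containing that element, and enough padding lines to bring the total to $m+1$.

Under a placement of cost at most $\beta B$, the center can be energized at time $1$ if the switches cover the element, and only at time $2$ otherwise. So the harm is at least $1$ plus the uncovered fraction, while $\OPT\le1+2\zeta$. Suppose $\alpha<1+e^{-\beta}$. For small $\zeta$, the algorithm leaves an expected fraction of at most $q=\alpha(1+2\zeta)-1<e^{-\beta}$ uncovered. Repeat it $\lceil\ln(2\nu)/\ln(1/q)\rceil$ times on the uncovered elements. With probability at least $\frac12$ this gives a cover, and each round uses at most $\beta B$ sets. Since $\beta<\ln(1/q)$, this contradicts Theorem~\ref{thm:ds}.

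(ii) Consider a relation ``damages'' between scenarios and lines. Call a set $X$ of lines and a set $Y$ of scenarios \emph{unrelated} if no scenario of $Y$ damages a line of $X$. Say that $\phi$ is \emph{hard} if, for every $\zeta>0$, it is $\mathcal{NP}$-hard to distinguish two cases:
\begin{itemize}
\item[] \emph{Yes:} some unrelated $X,Y$ have densities at least $1-\phi-\zeta$ and $\phi-\zeta$.
\item[] \emph{No:} no unrelated $X,Y$ both have density at least $\zeta$.
\end{itemize}
Theorem~\ref{thm:man}, applied to the bipartite complement, shows that $\frac12$ is hard.

For fixed $k$, pass to $k$-tuples of lines and of scenarios, where one tuple damages another if it does so in every coordinate. In the Yes case, the tuples with some coordinate in $X$ are unrelated to $Y^k$. The two densities are at least $1-2^{-k}-k\zeta$ and $2^{-k}-k\zeta$.

In the No case, we claim that less than a fraction $k\zeta$ of the scenarios miss any given set of density at least $k\zeta$. This holds for $k=1$. For $k>1$, the first coordinates whose fibers have density at least $(k-1)\zeta$ form a set of density at least $\zeta$. Less than a fraction $\zeta$ of the first scenario coordinates miss this set. For each of the others, apply induction to the fiber of a line that it damages. This proves the claim, so $2^{-k}$ is hard. Exchanging the two sides shows that $1-2^{-k}$ is hard too.

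For a hard $\phi$, build the star with unit switch costs, $m=|L|$ and $B=(\phi+\zeta)|L|$. Up to an additive $\zeta$, the harm is the fraction of scenarios that damage a line without a switch. In the Yes case $\OPT\le1-\phi+2\zeta$. If $\beta\phi<1$ and $\zeta$ is small, any placement of cost at most $\beta B$ leaves a fraction at least $\zeta$ of the lines without a switch. In the No case its harm is then at least $1-\zeta$. If also $\alpha(1-\phi)<1$, Markov's inequality and repetition distinguish the cases. Hence
\[
\beta\ge1/\phi\quad\text{or}\quad\alpha\ge1/(1-\phi).
\]
Choose $k$ with $\epsilon\le2^{-k}<2\epsilon$, so that $1/(1-2^{-k})>1+\epsilon$. Taking $\phi=2^{-k}$ and $\phi=1-2^{-k}$ proves the two halves of (ii).
\end{proof}

\section{Conclusion and Future Work}

We have given approximation guarantees for the switch planning problem raised in~\cite{TDAK}, for any list of damage scenarios and any number of crews. A budget overrun of $\epsilon$ allows a harm ratio of $O(1/\epsilon)$, which is best possible under SSEH. A constant multiple of the budget allows harm arbitrarily close to the optimum. That multiple depends on neither the network, nor the storms, nor the number of crews.

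The exponent in Theorem~\ref{thm:main} is far from the lower bound of $1$. We have not optimized it, and for feeders of realistic size Theorem~\ref{thm:conv} is the more useful bound. It remains open whether $O(1/\epsilon)$ times the budget suffices for every $m$, as it does for one crew. Our lower bounds also depend on correlated damage, so an approximation scheme within the exact budget may still exist when lines fail independently.

\end{document}
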